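# A Short Proof of One-Bit Secrecy with Lattice Codes for Weak and Very Strong Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*— Agrawal and Vishwanath considered a symmetric two-user Gaussian interference channel with an eavesdropper who hears both users with equal gain. Their main theorem states that, under weak or very strong interference, lattice codes approach the sum capacity while leaking at most one bit per channel use about each message. We give a short, self-contained proof. For nested lattice codes with a convex shaping cell, the leakage bound follows by counting midpoints. To approach the sum capacity, both users take the grid points on a sphere that satisfy one random linear congruence. This needs no coarse lattice, random dither or theorem on good lattices, and it lowers the leakage to any constant above half a bit.

## I. INTRODUCTION

Since Wyner's work [2], secrecy over a noisy channel has been measured by the eavesdropper's equivocation. When several users transmit at once, each signal can mask the others. Agrawal and Vishwanath [1] studied this effect for a symmetric interference channel whose eavesdropper observes the sum of the two inputs. Their main theorem has two parts. First, a nested lattice code leaks at most one bit per channel use about each message [1, Theorem 1]. Second, under weak or very strong interference, lattice codes meet this bound at rates approaching the sum capacity [1, Sections III-A and III-B].

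The closest earlier work is by He and Yener [3], [4], whose proof of the one-bit bound is the simplest we know of. They represent the real sum of two codewords by its residue modulo a coarse lattice together with an $n$-bit carry. They then use the crypto lemma to show that the residue reveals nothing. This ties secrecy to Voronoi shaping, and they note that spherical shaping makes the equivocation difficult to compute [3, Section III-B]. Reaching capacity then calls for the good nested lattices of Erez and Zamir [5], whose existence proof was simplified in [6], [7]. The coarse lattice is removed in [8], but for a single user and with nonuniform codewords.

Our proof rests on two observations.

1. Midpoints of codewords stay in a convex shaping region and fall into only $2^n$ cosets of the fine lattice. This proves the first part, with no carry and no crypto lemma.
2. No three points of a sphere are collinear, so a random linear congruence selects grid points on a sphere three-wise independently. Shannon's random coding argument therefore applies to a lattice codebook shared by both users. This proves the second part, with no theory of good lattices.

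Several ingredients are borrowed. Passing to a well-populated sphere to exclude collinear triples is Behrend's idea [9]. Random coset codes appear in [10], random Construction-A lattices in [11], and lattice codes on thin shells in [12]. The role of linear dependence among three codewords is examined in [13]. The receiver's scaling comes from [5], and counting only typical sums follows Zhu and Gastpar [14].

Section II gives the model and Section III the proofs. Section III-C shows that a side claim of [1], on codes with many layers, fails in general. Section IV compares the proof with earlier ones, and Section V concludes.

## II. SYSTEM MODEL

Logarithms are binary, lattices have full rank in $\mathbb R^n$, and $\oplus$ is the Minkowski sum. We write
$$B(y,r)=\{x\in\mathbb R^n:\|x-y\|^2\le nr\}.$$

Over $n$ channel uses, the two receivers and the eavesdropper observe
$$
\begin{aligned}
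Y_1&=X_1+aX_2+N_1,\\
Y_2&=X_2+aX_1+N_2,\\
Z&=b(X_1+X_2)+N_e.
\end{aligned}\tag{1}
$$
Each input has power at most $P>0$. The vectors $N_1,N_2$ are standard Gaussian. The noises are independent of the messages and inputs, but may depend on one another. The gain $b$ and the law of $N_e$ are arbitrary, and $N_e=0$ is allowed.

The messages $W_1,W_2$ are independent and uniform, and are encoded independently. The equivocation rates are $R_{ei}=\frac1nH(W_i|Z)$. A code has *1-bit secrecy* if $I(W_i;Z)\le n$ for $i=1,2$.

If each input is uniform on a set of $M$ points, data processing gives
$$I(W_i;Z)\le I(X_i;X_1+X_2)=H(X_1+X_2)-\log M.\tag{2}$$
As in [1], secrecy thus reduces to bounding the entropy of the sum.

The two regimes of [1] and their target rates are
$$
R^*=\begin{cases}
\frac12\log(1+P), & a^2\ge 1+P\quad\text{(very strong)},\\[2pt]
\frac12\log\left(1+\frac{P}{1+a^2P}\right), & |a+a^3P|\le\frac12\quad\text{(weak)}.
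\end{cases}\tag{3}
$$
In both regimes, the sum capacity without a secrecy constraint is $2R^*$; see [15] and [16], respectively. We use these results only to identify $2R^*$ as the sum capacity.

## III. MAIN RESULTS

We begin with the count of midpoints.

*Lemma 1:* Let $K\subset\mathbb R^n$ be convex, and suppose that every coset of a lattice $\Lambda$ has at most $M$ points in $K$. If $C_i=(\Lambda+u_i)\cap K$ for $i=1,2$, then
$$|C_1\oplus C_2|\le 2^nM.$$

*Proof:* For $x_i\in C_i$, the midpoint $\frac12(x_1+x_2)$ lies in $K$ and in $\frac12\Lambda+\frac12(u_1+u_2)$. The latter set is a union of $2^n$ cosets of $\Lambda$, each with at most $M$ points in $K$. ∎

A *convex cell* of a lattice $L$ is a convex set containing exactly one point of each coset of $L$. A half-open fundamental parallelepiped is a convex cell. So is the Voronoi region with ties broken lexicographically: it is defined by the inequalities $2\langle x,\ell\rangle\le\|\ell\|^2$ for $\ell\in L$, taken strictly when $\ell$ is lexicographically positive.

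*Theorem 1:* Let $L\subset\Lambda$ be lattices, let $\mathcal V$ be a convex cell of $L$, and let $u_1,u_2\in\mathbb R^n$. If each $X_i$ is uniform on $(\Lambda+u_i)\cap\mathcal V$, then
$$I(W_i;Z)\le n,\qquad i=1,2.$$

*Proof:* Every coset of $\Lambda$ consists of $M=[\Lambda:L]$ cosets of $L$, so it has exactly $M$ points in $\mathcal V$. Lemma 1 gives $H(X_1+X_2)\le n+\log M$. Now apply (2). ∎

This includes the binned encoder of [1, Theorem 1], since a uniform point of a uniformly chosen bin is a uniform codeword when the bins have equal size. It also includes the dithered encoder of [1, Section III-B]. Conditioning on the dithers fixes $u_1,u_2$, so the bound holds even when the eavesdropper knows them.

*Theorem 2:* Suppose that $a^2\ge1+P$ or $|a+a^3P|\le\frac12$. Fix $0<R<R^*$ and $\epsilon>0$. For all large $n$ there is a codebook $C\subset B(0,P)$, the intersection of a lattice coset with a sphere, with $|C|\ge2^{nR}$ and the following property. When both users map their messages bijectively onto $C$, each receiver has average error probability at most $\epsilon$, and
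$$I(W_i;Z)\le\left(\tfrac12+\epsilon\right)n,\qquad i=1,2.$$

Taking $\epsilon\le\frac12$ gives 1-bit secrecy. Moreover, $R_{e1}+R_{e2}\ge2R-1-2\epsilon$, which implies the two-bit gap to the sum capacity claimed in [1].

We construct the codebook and prove three lemmas about it. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

**The sphere.** Let $\Gamma=\frac1n\mathbb Z^n$. Squared norms in $\Gamma$ are multiples of $n^{-2}$, so $\Gamma\cap B(0,P)$ lies on at most $n^3P+1$ spheres about the origin. Let $A$ be the set of grid points on the most populated of these spheres.

Put $v_n=n^n\operatorname{vol}B(0,1)\ge n^n$. Centering a cube of side $1/n$ at each grid point shows that $|\Gamma\cap B(y,r)|$ lies between $v_n(\sqrt r-\frac1{2n})^n$ and $v_n(\sqrt r+\frac1{2n})^n$. For fixed $r>0$, this count is therefore $\Theta(v_nr^{n/2})$, uniformly in $y$. Hence $|A|\ge n^n2^{-O(n)}$ and
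$$|\Gamma\cap B(y,r)|\le O(n^3)\,(r/P)^{n/2}\,|A|.\tag{4}$$
Applying (4) with $y=0$ and any $r<P$ shows that the points of $A$ have squared norm $n(P-o(1))$.

Let $\tilde X_1,\tilde X_2$ be uniform on $A$ and let $N$ be standard Gaussian, all independent. The set $A$ is invariant under sign changes and permutations of coordinates, so $\mathbb E\langle\tilde X_i,w\rangle^2\le P\|w\|^2$ for every $w$. The pairwise inner products of $\tilde X_1,\tilde X_2,N$ thus have second moment $O(n)$. Expanding the square gives, for fixed reals $s_1,s_2,s_3$,
$$\tfrac1n\|s_1\tilde X_1+s_2\tilde X_2+s_3N\|^2\to(s_1^2+s_2^2)P+s_3^2\quad\text{in probability}.\tag{5}$$

**The codebook.** By Bertrand's postulate, choose a prime $p$ such that $\mu=|A|/p$ lies between $2^{nR+1}$ and $2^{nR+2}$. Then $p\ge n^n2^{-O(n)}$. Draw $(g,t)$ uniformly from $\mathbb Z_p^n\times\mathbb Z_p$ and set
$$C=\{x\in A:\langle g,nx\rangle\equiv t\pmod p\}.$$
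When nonempty, $C$ is the intersection of the sphere with a coset of the Construction-A lattice $\{x\in\Gamma:\langle g,nx\rangle\equiv0\}$. Below, "with high probability" means with probability tending to one over $(g,t)$.

*Lemma 2:* For large $n$, the events $\{x\in C\}$, $x\in A$, have probability $1/p$, and any three of them are independent.

*Proof:* Three distinct points $x_1,x_2,x_3$ of a sphere are not collinear, so the integer matrix with rows $(nx_j,-1)$ has a nonzero $3\times3$ minor. Its absolute value is $O(n^{9/2})$, which is less than $p$. The rows are therefore independent modulo $p$, and the three residues $\langle g,nx_j\rangle-t$ are independent and uniform. ∎

In particular, $|C|$ has mean $\mu$ and variance at most $\mu$. Thus, with high probability,
$$2^{nR}\le\mu/2\le|C|\le2\mu.\tag{6}$$

Small averages also pass from $A$ to $C$. Let $f:A^2\to[0,1]$, possibly depending on $C$, satisfy $\mathbb E[f(x_1,x_2)\mid x_1,x_2\in C]\le q(x_1,x_2)$ for $x_1\ne x_2$. If $q\ge0$ has average $o(1)$ over $A^2$, then
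$$\mathbb E\sum_{C^2}f\le\mu+p^{-2}\sum_{A^2}q=o(\mu^2).\tag{7}$$
By (6) and Markov's inequality, the average of $f$ over $C^2$ is then $o(1)$ with high probability.

In the next two lemmas, $X_1,X_2$ are independent and uniform on $C$. Entropies and error probabilities are computed with the codebook fixed.

*Lemma 3:* With high probability,
$$H(X_1+X_2)\le\log|C|+\left(\tfrac12+\epsilon\right)n.$$

*Proof:* Put $r=2^{1+\epsilon}P$ and
$$T=\{s\in\Gamma\cap B(0,r):\langle g,ns\rangle\equiv2t\pmod p\}.$$
Since $p$ is odd, each grid point satisfies this congruence with probability $1/p$. By (4) and Markov's inequality, $|T|\le n^42^{(1+\epsilon)n/2}\mu$ with high probability.

A sum of two codewords lies in $T$ unless it lies outside $B(0,r)$. Since $r>2P$, (5) and (7) show that the fraction $\eta$ of such exceptional pairs is $o(1)$ with high probability. Conditioning on whether the sum lies in $T$, and using (6), we obtain
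$$
\begin{aligned}
H(X_1+X_2)&\le1+\log|T|+\eta\log|C|^2\\
&\le\log|C|+\tfrac12(1+\epsilon)n+o(n).\qquad∎
\end{aligned}
$$

*Lemma 4:* Fix reals $c<1$ and $\sigma\ne0$, and put $Q=c^2P+\sigma^2$. Suppose that $R<\frac12\log(1+P/Q)$. Then, with high probability, $X_1$ can be decoded from
$$Y=X_1+cX_2+\sigma N$$
with error probability $o(1)$, where $N$ is independent standard Gaussian noise.

*Proof:* Put $\alpha=P/(P+Q)$ and $D=PQ/(P+Q)$. For inputs uniform on $A$, with output $\tilde Y$, (5) gives
$$\tfrac1n\|\alpha\tilde Y-\tilde X_1\|^2\to D,\qquad\tfrac1n\|\alpha\tilde Y-\tilde X_2\|^2\to D+2\alpha(1-c)P.$$
The rate condition says that $D<2^{-2R}P$. Choose $r$ strictly between the two limits, with $r<2^{-2R}P$. The decoder outputs the codeword in $B(\alpha Y,r)$ if there is exactly one.

Fix distinct $x_1,x_2\in A$, condition on both belonging to $C$, and transmit them. An error requires one of the following events.

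- *The ball misses $x_1$ or contains $x_2$.* The probability of this event does not depend on $C$. By the choice of $r$, its average over $A^2$ is $o(1)$.
- *The ball contains a third codeword.* Given $N$, the ball is fixed, and by Lemma 2 every other point of $A$ still belongs to $C$ with probability $1/p$. By (4) and the union bound, this event has probability at most $O(n^3)(r/P)^{n/2}\mu=o(1)$, uniformly in $x_1,x_2$.

Apply (7), with $f(x_1,x_2)$ the error probability when $x_1,x_2$ are sent. ∎

The size of the codebook in Theorem 2 follows from (6), and its secrecy from (2) and Lemma 3. It remains to apply Lemma 4 in each regime. By symmetry, we need only consider Receiver 1.

### A. Very Strong Interference

Let $a^2\ge1+P$. As in [15], the receiver decodes the interference first, from
$$Y_1/a=X_2+X_1/a+N_1/a.$$
Here $c=\sigma=1/a<1$ and $Q=(1+P)/a^2\le1$, so Lemma 4 applies for $R<\frac12\log(1+P)$.

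Subtracting $aX_2$ leaves $X_1+N_1$, to which Lemma 4 applies with $c=0$ and $\sigma=1$. The overall error probability is at most the sum of the two, which is $o(1)$.

This covers the whole range $a^2\ge1+P$ stated in [1]. The coding result quoted there assumes $a^2\ge(1+P)^2/P$.

### B. Weak Interference

Let $|a+a^3P|\le\frac12$, so that $|a|\le\frac12$. Lemma 4 applies directly with $c=a$ and $\sigma=1$, and its rate condition is exactly $R<R^*$.

In either regime we have required finitely many properties of $(g,t)$, each of which holds with high probability. For large $n$, some $(g,t)$ has all of them. This proves Theorem 2. ∎

### C. General Interference

For other gains, [1, Section III-C] uses the layered scheme of [17], with no claim of reaching capacity. Suppose that each input is a sum of $m$ independent layers, and that each pair of corresponding layers is as in Theorem 1. Revealing all $m$ layer sums to the eavesdropper gives $I(W_i;Z)\le mn$, as in [4].

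It is asserted in [1] that one bit suffices for all layers together. That assertion is separate from the main theorem, and it is false in general. At $a=2$, the scheme of [17] carries $\frac12\log3$ bits per layer, and the number of layers grows without bound with $P$. The following entropy estimate, of the kind developed in [18], excludes such rates.

*Proposition 1:* Let $a=2$, $b\ne0$ and $N_e=0$. Suppose that both users employ the same deterministic encoder of rate $R$, with 1-bit secrecy and vanishing error probability. Then $R\le4$, whatever the value of $P$.

*Proof:* Let $X_1,\dots,X_4$ be independent copies of the input, each of entropy $h$. Since the encoder is deterministic, $I(W_1;Z)=H(X_1+X_2)-h$. Hence $H(X_1+X_2)\le h+n$. By data processing,
$$H(X_1+X_2+X_3)-H(X_2+X_3)=I(X_1;X_1+X_2+X_3)\le n.$$
The triple $F=(X_1+X_2+X_3,\ X_2+X_4,\ X_3+X_4)$ therefore has entropy at most $3h+4n$.

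This triple determines $S=X_1+2X_2=F_1+F_2-F_3$, and $H(F|S)\ge H(F|X_1,X_2)=2h$. Thus $H(S)\le h+4n$, and
$$I(W_1;Y_1)\le I(X_1;S)=H(S)-h\le4n.$$
Fano's inequality gives $R\le4$. ∎

## IV. STRUCTURED AND RANDOMLY GENERATED ENSEMBLES

Secrecy needs codewords whose sums take few values. The decoding analysis needs independence among only three codewords: the desired one, the interfering one and a competitor. One random congruence on a sphere provides both properties.

The route through [3], [5], [6] uses four components:

1. the representation of a real sum by a residue and a carry;
2. the crypto lemma;
3. the existence of nested lattices that are good for quantization and for coding;
4. the dithered modulo-lattice channel, with a concentration result for dithers drawn from a Voronoi region.

None of these is used here. For Theorem 1 alone the saving is modest, since convexity and the index $2^n$ already appear in [3], and the sumset bound is the aim of [1, Lemma 1]. Counting cosets of the fine lattice removes the first two components. The larger saving is in Theorem 2, where a volume count and a $3\times3$ determinant take the place of the theory of good lattices.

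The codes of Theorem 2 are spherically shaped and their decoder searches the codebook. We make no claim about lattice decoding or complexity. The secrecy of the nested codes used in [1] is covered by Theorem 1.

## V. CONCLUSIONS

Counting midpoints proves 1-bit secrecy for nested lattice codes with a convex cell, against an eavesdropper with equal gains. Under weak or very strong symmetric interference, a single lattice codebook on a sphere approaches the sum capacity and leaks at most $\frac12+\epsilon$ bits per channel use about each message. Together these statements give the main theorem of [1] by elementary arguments.
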